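# An Unconditional Lower Bound for Relational Training of Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo-Khamis, Im, Moseley, Pruhs and Samadian train a linear support vector machine (SVM) on a stable acyclic join without forming the join. Their running time is polynomial in the inverse accuracy and in the inverse regularization parameter $1/\lambda$. With random sampling, a guarantee of this form extends to kernels. We prove limits on improving it.

Our main result concerns the Gaussian kernel and polynomial kernels of unbounded degree, with $\lambda$ given in binary. On inputs of $S$ bits, approximating the optimum within a factor $2^{S^{1-c}}$ is EXP-complete for every fixed $c\in(0,1)$. Finding a single prediction of an approximately optimal classifier is EXP-hard. With no complexity assumption, neither task has a deterministic algorithm running in time $S^{O(1)}2^{o(m)}$ on $m$ tables.

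We also prove two limits for stable instances, assuming $\mathrm P\ne\mathrm{NP}$. For the quadratic kernel, the dependence on $1/\lambda$ cannot be polylogarithmic, even with constant stability parameters. For the linear kernel, the dependence on the inverse accuracy cannot be polylogarithmic, even with constant $\lambda$.

## 1 Introduction

Training data is often stored as tables $T_1,\dots,T_m$ of at most $n$ rows each. The training set is the design matrix $J=T_1\Join\dots\Join T_m$, which may have $n^m$ rows. Abo-Khamis, Im, Moseley, Pruhs and Samadian [1] ask which learning problems have *relational* algorithms, meaning algorithms that take polynomial time in the size of the tables when the join is acyclic. The weakest form of their question accepts any reasonable performance guarantee.

Their test case is the linear SVM. They show that approximating a partial derivative of its objective is #P-hard. They then give a descent algorithm for *stable* instances, where good hypotheses stay good after small perturbations of the data, and suggest that stability will help with other learning problems too.

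**Our Research Question:** The running time in [1] is polynomial in the reciprocals of several numerical parameters, rather than in their bit lengths. An explicit training set can be handled in time polynomial in the bit lengths, with or without a kernel. This suggests three improvements.

> A. Can a linear SVM on a stable join be trained to high accuracy in polynomial time?
>
> B. Can a kernel SVM on a stable join be trained to constant accuracy in polynomial time, for every $\lambda$?
>
> C. Does a kernel SVM on a general acyclic join admit any reasonable approximation ratio in polynomial time, for every $\lambda$?

We answer A and B negatively unless $\mathrm P=\mathrm{NP}$. We answer C negatively for deterministic algorithms, without any assumption.

### 1.1 Background

**SVM training:** The join has $N$ rows, each a point $x_i\in[-1,1]^d$ with a label $y_i\in\{-1,1\}$. As in [1], every column except the label is a feature, including the join keys. Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel. A hypothesis $\beta$ defines $f_\beta(x)=\langle\beta,\phi(x)\rangle$, and its objective value on the training set $X$ is
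$$F(\beta,X)=\frac1N\sum_i\bigl(1-y_if_\beta(x_i)\bigr)_++\lambda\|\beta\|^2,\qquad 0<\lambda\le1 .$$
Here $a_+=\max(a,0)$. We write $\mathrm{OPT}$ for the minimum and call $\beta$ *$r$-optimal* if $F(\beta,X)\le r\cdot\mathrm{OPT}$. Feature maps with the same kernel give the same functions with the same minimum norms, so we may use any of them.

We consider three kernels:

- the linear kernel $x\cdot x'$;
- the polynomial kernel $(x\cdot x')^D$, with $D\ge2$ in unary and rows in the unit ball;
- the Gaussian kernel $e^{-\|x-x'\|^2/2}$.

All other numbers are rationals in binary, and $S$ is the total input length. For the last two kernels $\mathrm{OPT}\ge\lambda/4$, since either $\|\beta\|\ge1/2$ or every row has loss at least $1/2$. Thus the zero hypothesis is always $2^{S+2}$-optimal.

A *single-key join* is one in which all tables share one column and no other column is shared. Such a join is acyclic.

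**Stability [1]:** An *$\alpha$-perturbation* of $X$ multiplies each coordinate of each point by its own factor in $[1-\alpha,1+\alpha]$. The instance is *$(\alpha,\delta,\gamma)$-stable* if, for all $\alpha$-perturbations $X_a$ and $X_b$:

- the optimum at $X_a$ is $(1+\delta)$-optimal at $X_b$;
- every $(1+2\delta)$-optimal hypothesis at $X_a$ is $(1+\gamma)$-optimal at $X_b$.

For the linear kernel on such an instance, [1] finds a $(1+\gamma)$-optimal hypothesis. The time is polynomial in $n,m,d,1/\alpha,1/\delta,1/\lambda$ and the reciprocal of the objective value.

**Sampling:** Uniform rows of an acyclic join can be sampled in polynomial time [17]. Stochastic gradient descent therefore gives a comparable guarantee for kernels. The following benchmark uses standard ideas [14, 15] and is proved in Appendix A.

**Theorem 1.** *Suppose $K(x,x)\le1$ on all rows and $0<\epsilon\le1/8$. From $\lceil1/(\lambda\epsilon^2)\rceil$ uniform rows, stochastic gradient descent finds a hypothesis with expected objective at most $(1+O(\epsilon))\mathrm{OPT}$.*

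### 1.2 Our Results

Our main result says that without a running time that grows with $1/\lambda$, one can hardly improve on the ratio of the zero hypothesis.

**Theorem 2.** *Fix $c\in(0,1)$. Take the Gaussian kernel, or the polynomial kernel with its degree part of the input. The following hold even for single-key joins.*

1. *Given a rational $t>0$, it is EXP-complete to distinguish $\mathrm{OPT}\le t$ from $\mathrm{OPT}>2^{S^{1-c}}t$.*
2. *Given a point $x^\circ$ at which all $2^{S^{1-c}}$-optimal hypotheses have the same nonzero sign, it is EXP-hard to find that sign.*
3. *No deterministic algorithm solves either problem in time $S^{O(1)}2^{o(m)}$.*

Part 2 applies however the classifier is represented, because it bounds the time to train and then predict once. Forming the join takes time $S^{O(1)}n^{O(m)}$ in all, and part 3 shows that an exponential dependence on $m$ is unavoidable. A randomized polynomial-time algorithm would give $\mathrm{EXP}=\mathrm{BPP}$.

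We do not claim that the instances in Theorem 2 are stable. However, stability does not restore tractability, even in degree two.

**Theorem 3.** *Fix a rational $\delta\in(0,1/50]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $S$ finds a $1.1$-optimal hypothesis for the kernel $(x\cdot x')^2$ on all $(\delta/500,\delta,3\delta)$-stable single-key joins.*

Both theorems use exponentially small $\lambda$, as Theorem 1 leads one to expect. Our last result is in exactly the setting of [1], with constant $\lambda$.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a $(1+\epsilon)$-optimal linear hypothesis in time polynomial in $S$ and $\log(1/\epsilon)$. This holds for single-key joins with $\lambda=1/8$ and $\mathrm{OPT}\ge1/32$ that are $(\delta/500,\delta,3\delta)$-stable for every $\delta\in(0,1]$.*

On these instances the bound of [1] is polynomial in $S$ and $1/\epsilon$. We make no claim about the dependence on $\lambda$ for the linear kernel.

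> **Main Takeaway Point:** Kernel SVM training is convex and takes polynomial time on explicit data. On an acyclic join it has no deterministic polynomial-time algorithm with a reasonable ratio for all $\lambda$, even if $\mathrm P=\mathrm{PSPACE}$.

Section 2 proves Theorem 4. Sections 3 and 4 prove Theorem 2, and Section 5 proves Theorem 3.

### 1.3 Related Results

Aggregates with additive inequalities, which include the linear SVM gradient, were introduced in [3]. Counting rows under one inequality is #P-hard but approximable, and under two it is NP-hard to approximate [2]. These results and the gradient hardness in [1] are the closest earlier lower bounds. They are conditional, and they concern subroutines of training. Relational coresets with an additive error term appear in [6], and factorized computation for Gaussian SVMs is studied in [16].

For explicit data, [5] bounds the number of kernel evaluations needed for learning. A near-quadratic lower bound for high-accuracy Gaussian SVMs is proved in [4] under the Strong Exponential Time Hypothesis. The recent refutations of the Exponential Time Hypothesis (see [13]) are one more reason to seek unconditional bounds. We know of no earlier unconditional superpolynomial bound for a convex learning problem on acyclic joins.

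Our main reduction borrows three ideas. The first is the space-bounded interactive proofs of Fortnow and Lund [9]. The second is the description of such proof systems by linear inequalities (see [7], and [8] for the EXP-completeness of succinct zero-sum games). The third is that a wide Gaussian kernel behaves like a polynomial one [11]. Our contribution is to realize these inequalities by the rows of a single-key join, in a way that constrains every approximately optimal classifier.

## 2 Hardness of High-Accuracy Linear Training

We begin with two lemmas that are also used later. Split the coordinates into blocks. A *product* is a set $U_1\times\dots\times U_m$ of points with a common label, where $U_i$ is an explicitly listed set of vectors for block $i$.

**Lemma 5.** *Take a list of $R$ products, the $r$-th with multiplicity $2^{e_r}$, and a rational $\zeta>0$. Let $e=\max_re_r$. In time polynomial in the input length and $e$, one can build a single-key join of $m+e$ tables that equals this multiset, apart from* auxiliary *columns whose entries have norm at most $\zeta$ in each row.*

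*Proof.* Table $i\le m$ has a row $(r,u)$ for each $r$ and each $u$ in the $i$-th factor of product $r$. The key is $r$, and table 1 also stores the label. The $j$-th extra table has the row $(r,0)$ for every $r$, and also $(r,1)$ if $j\le e_r$. Multiply the key and the extra columns by $\zeta/(R+e)$. ∎

**Lemma 6.** *Let $0<\delta\le1$ and $\alpha=\delta/500$. Let $\Phi$ be a function of $\beta$ with minimum $\Phi^*>0$. Suppose that for every $\alpha$-perturbation $X'$:*

- *$F(\beta,X')\ge(1-32\alpha)\Phi(\beta)$ for all $\beta$;*
- *$F(\beta,X')\le(1+32\alpha)\Phi(\beta)$ whenever $\Phi(\beta)\le(1+3\delta)\Phi^*$.*

*Then $X$ is $(\alpha,\delta,3\delta)$-stable.*

*Proof.* Put $\omega=(1+32\alpha)/(1-32\alpha)$. Then $\omega^2\le1+\delta/3$, since $\omega^2$ is convex in $\delta$ and the inequality holds at $0$ and $1$. The optimum at every perturbation lies in $(1\pm32\alpha)\Phi^*$.

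Let $\beta$ be $r$-optimal at $X_a$, with $r\le1+2\delta$. Then $\Phi(\beta)\le r\omega\Phi^*\le(1+3\delta)\Phi^*$, so $\beta$ is $r\omega^2$-optimal at $X_b$. Take $r=1$ and $r=1+2\delta$. ∎

*Proof of Theorem 4.* We reduce from Partition. Given positive integers $a_1,\dots,a_k$, let $q$ be the fraction of $s\in\{\pm1\}^k$ with $\sum_js_ja_j=0$. Set
$$W=\max_ja_j,\quad b=\frac1{4k},\quad\tau=\frac{b^2}W,\quad\eta=\min\left(2^{-k-2},\frac\tau2\right),\quad\epsilon=\frac{\eta^2}{100}.$$
Use coordinates $0,\dots,k+1$, take $\lambda=1/8$, and give every row label $+1$.

| Point | Fraction of rows |
|---|---|
| $e_0$ | $1/2$ |
| $(1-b)e_0+e_j$, for $1\le j\le k$ | $b/2$ each |
| $(1-\tau/2)e_0+\frac bW\sum_js_ja_je_j+e_{k+1}$, for $s\in\{\pm1\}^k$ | $2^{-k}/8$ each |
| $-e_{k+1}/4$ | $1/4$ |

The third line is a product. Lemma 5, with products repeated as needed, realizes these fractions with $N=8k2^k$ and $\zeta=\epsilon/64$.

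*Stability.* Every row has norm at most 2, so
$$F(\beta,X)\ge(1-2\|\beta\|)_++\|\beta\|^2/8\ge\max(\|\beta\|/16,\,1/32).$$
An $\alpha$-perturbation changes $F$ by at most $2\alpha\|\beta\|\le32\alpha F$. Lemma 6 applies with $\Phi=F(\cdot,X)$.

*The optimum.* Let $F_0$ be the objective with the auxiliary columns set to zero. The same estimate gives $|F-F_0|\le\epsilon F_0/4$. Hence a $(1+\epsilon)$-optimal hypothesis for $F$ is $(1+3\epsilon)$-optimal for $F_0$.

Fix $w=\beta_{k+1}$. We claim that $(\beta_0,\dots,\beta_k)=(1,b,\dots,b)$ minimizes $F_0$. At this point the third line has a subgradient $-g$ with $0\le g_0\le1/8$ and $|g_j|\le b/8$ for $1\le j\le k$. The first two lines are at the kinks of their losses. The optimality conditions hold with multipliers
$$\mu_j=\tfrac b4-g_j\in[\tfrac b8,\tfrac{3b}8],\qquad\mu_0=\tfrac14-g_0-(1-b)\sum_{j=1}^k\mu_j\in[\tfrac1{32},\tfrac14].$$
These lie in the permitted ranges $[0,b/2]$ and $[0,1/2]$, which proves the claim.

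For $|w|<\tau/2$, a row of the third line then has positive loss exactly when $\sum_js_ja_j\le0$. By symmetry this holds for a fraction $(1+q)/2$ of them. The derivative of $F_0$ in $w$ is therefore $w/4-q/16$. So the optimal $w$ is $0$ if $q=0$, and is at least $\eta$ otherwise.

Strong convexity and $\min F_0\le1$ put every $(1+3\epsilon)$-optimal hypothesis within $\sqrt{24\epsilon}<\eta/2$ of the optimum. Comparing its coordinate $w$ with $\eta/2$ decides Partition. ∎

## 3 Reduction Design

### 3.1 Review of Public-Coin Verifiers

A *verifier* is a Turing machine that can guess bits and toss fair coins. A *strategy* chooses each guess as a function of the history so far. We use the following form of a theorem of Fortnow and Lund [9]. Appendix B proves it with these parameters.

**Lemma 7.** *Let $L$ be decidable in time $2^{O(\ell)}$ on words of length $\ell$. Then $L$ has a verifier that uses $O(\ell^2)$ space and $2^{O(\ell)}$ time on every path. If $z\in L$, some strategy always accepts $z$. If $z\notin L$, every strategy accepts with probability at most $1/2$.*

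### 3.2 Overview of Our Approach

We give each configuration of a verifier a variable, and each step a linear inequality. A step changes only one block of the configuration, so its inequality is a rank-one tensor. Equivalently, it prescribes the sign of a multilinear form at one point. These points form few products, so a join can list them. Further rows force every good classifier to behave like a multilinear form.

The inequalities must have a solution of only singly exponential norm, since $\lambda$ has polynomially many bits. The usual inequalities for a circuit can double the error at each gate, which is too costly at exponential depth. A verifier only takes maxima and averages, so its errors add.

### 3.3 The Inequalities

Let $C_1,\dots,C_m$ be finite sets. For $v\in\mathbb R^{C_1\times\dots\times C_m}$ and a tuple $u=(u_1,\dots,u_m)$ with $u_i\in\mathbb R^{C_i}$, write
$$v[u]=\langle v,u_1\otimes\dots\otimes u_m\rangle .$$

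**Definition 8.** A *block system* consists of a list of nonempty products of such tuples and one further tuple $u^\circ$, the *test*. All block vectors are rational and have norm at most 1. The tuples in the products are the *constraints*. A vector $v$ has *margin* $\mu$ if $v[u]\ge\mu$ for every constraint $u$.

**Lemma 9.** *Fix $L$ as in Lemma 7. Given a word $z$ of length $\ell$ and an integer $1\le b\le\ell$, one can construct in time $(\ell2^b)^{O(1)}$ a block system with $2\le m=O(\ell^2/b)$ and an integer $B=2^{O(\ell^2)}$ such that:*

1. *some $v$ with $\|v\|\le B$ has margin 1;*
2. *if $v$ has margin $\mu>0$, then $v[u^\circ]\ge\mu$ when $z\in L$, and $v[u^\circ]\le-\mu$ when $z\notin L$.*

*Proof.* Take verifiers for $L$ and for its complement. Store $z$ and the head positions in the finite control. This gives one program with $\ell^{O(1)}$ states, $O(\ell^2)$ memory bits that are initially zero, and two start states $q^+$ and $q^-$. We may assume that each state other than the accepting one has one of four instructions:

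- branch on a specified bit;
- branch on a guess;
- branch on a coin;
- write a specified value to a specified bit.

A write first corrects the bit, if necessary, without changing the state. Once the bit is correct, it changes the state. Rejection is an infinite loop, and the memory is cleared before acceptance.

Let $a$ be the accepting configuration with zero memory, and let $c^\pm$ be the two start configurations. From the start configuration for the true answer, some strategy always reaches $a$ within $H=2^{O(\ell)}$ steps. From the other, the acceptance probability is at most $1/2$.

Let $C_1$ be the set of states. Cut the memory into blocks of $b$ bits, padding if needed, and put $C_2=\dots=C_m=\{0,1\}^b$. Then $v$ is indexed by configurations. Set $\theta=1-1/(8H)$. The constraints are one quarter of the following linear forms:
$$
\begin{aligned}
&v(c)-\theta v(c')&&\text{for each deterministic or guessed step }c\to c',\\
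&v(c)-\tfrac\theta2\bigl(v(c')+v(c'')\bigr)&&\text{for each toss from }c\text{ to }c'\text{ or }c'',\\
&v(a),\\
&\tfrac74v(a)-v(c^+)-v(c^-).
\end{aligned}
$$
The test is $\frac14(v(c^+)-v(c^-))$.

In each form, the configurations differ in at most one block. So the form equals $v[u]$ for a tuple that has a vector of norm at most 1 in that block and standard basis vectors elsewhere.

Fix the state, the value of the bit it inspects (if any), and the guess (if any). The corresponding tuples form a product: each memory block ranges independently over its possible contents, subject only to the value of the inspected bit. There are $\ell^{O(1)}$ products, and each factor has at most $2^b$ vectors. This gives the construction time.

For part 1, let $p(c)$ be the supremum over strategies of the probability of reaching the accepting state from $c$. This is defined for unreachable configurations too. It satisfies $p(c)\ge p(c')$ for deterministic and guessed steps, and the averaging identity for tosses.

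At $p+\frac12$, each step form is at least $(1-\theta)/2=1/(16H)$. The third form is $3/2$, and the fourth is at least $\frac{21}8-\frac52=\frac18$. So $v=64H(p+\frac12)$ has margin 1, and we take $B=96H\prod_i|C_i|$.

For part 2, suppose $z\in L$; the other case is symmetric. We have $v(a)>0$. By induction on $h$, if a strategy always reaches $a$ from $c$ within $h$ steps, then $v(c)\ge\theta^hv(a)$. Hence $v(c^+)\ge\theta^Hv(a)\ge\frac78v(a)$, and
$$v(c^+)-v(c^-)\ge\tfrac74v(a)-v(c^+)-v(c^-)\ge4\mu.\qquad∎$$

### 3.4 The SVM Instance

Take a block system with $m\ge2$, and integers $B\ge1$ and $\rho\ge2$. Define
$$A=6\rho m^m,\quad\Delta=3\cdot2^mA,\quad M=32\Delta,\quad\sigma=\frac1{4MBm^{m+1}},\quad\tau=\frac{\sigma^m}{2MB}.$$
A point consists of $m$ blocks and one more coordinate $\xi$, its *height*. For $P\subseteq[m]$, let $u_P$ be $u$ with the blocks outside $P$ set to zero. There are two kinds of rows.

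- **Constraint rows:** $(\sigma u,-M\tau)$ with label $+1$, for each constraint $u$.
- **Pinning rows:** $(\sigma u_P,\tau)$ with label $+1$ and $(\sigma u_P,-\tau)$ with label $-1$, for each $P\subsetneq[m]$ and each $u$ that is a constraint or the test.

The pinning rows of a product $\prod_jU_j$ are covered exactly by $2m$ products. To form one, choose a label and an index $i$, replace $U_i$ by $\{0\}$, and add $0$ to every other factor. Repeated rows do no harm.

Apply Lemma 5 with all $e_r=0$ and $\zeta=\tau/(8A)$, storing the height in the first table. This gives $m$ tables. The join size $N$ is a sum of products of factor sizes, so it is easy to compute. Set
$$\lambda=\frac{\tau^2}{64\rho Nm^{2m}},\qquad x^\circ=(\sigma u^\circ,0),$$
where $x^\circ$ is zero in the auxiliary column.

For the Gaussian kernel this is the whole instance. For the polynomial kernel, take degree $m$ and replace each point $x$, including $x^\circ$, by $(1/2,x/2)$.

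## 4 Reduction Analysis

### 4.1 Margin Analysis

In the original coordinates, both kernels have the form
$$K(x,x')=h(x)h(x')\sum_{k\ge0}\kappa_k(x\cdot x')^k.$$
For the Gaussian kernel, $h(x)=e^{-\|x\|^2/2}$ and $\kappa_k=1/k!$. For the polynomial kernel, $h=1$ and $\kappa_k=4^{-m}\binom mk$. In both cases $\kappa_k\le1$ and $\kappa_1,\kappa_m\ge m^{-2m}$. We may therefore write
$$f_\beta=hg,\qquad g(x)=\sum_k\sqrt{\kappa_k}\,\langle\beta_k,x^{\otimes k}\rangle,\qquad\|\beta\|^2=\sum_k\|\beta_k\|^2 .$$

All rows and $x^\circ$ have norm at most $\sqrt m\,\sigma+\sigma^2$. They lie in the ball of radius $r=m\sigma\le1/(64A)$, on which $1/2\le h\le1$. On this ball, the $k$-th term of $g$ has size at most $\|\beta\|r^k$ and gradient norm at most $k\|\beta\|r^{k-1}$. Let $g_{\le m}$ be the part of $g$ of degree at most $m$. Summing the series gives
$$|g-g_{\le m}|\le2\|\beta\|r^{m+1},\qquad\|\nabla g-\nabla g(0)\|\le4\|\beta\|r,\qquad\|\nabla g\|\le2\|\beta\|.\tag{1}$$

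**Lemma 10.** *If some $v$ with $\|v\|\le B$ has margin 1, then $\mathrm{OPT}\le1/(4\rho N)$.*

*Proof.* Take
$$g(x_1,\dots,x_m,\xi)=\frac{2\xi}\tau+(2M+2)\sigma^{-m}\,v[(x_1,\dots,x_m)].$$
On constraint rows $g\ge2$. On pinning rows the second term vanishes, so $yg=2$. Since $h\ge1/2$, there is no hinge loss. This function is represented by a hypothesis with
$$\|\beta\|\le m^m\left(\frac2\tau+4MB\sigma^{-m}\right)=\frac{4m^m}\tau .$$
Hence $\lambda\|\beta\|^2\le1/(4\rho N)$. ∎

**Lemma 11.** *If $F(\beta,X)\le1/(2N)$, then some $v$ has margin $3\Delta$ and satisfies $|g(x^\circ)-v[u^\circ]|\le\Delta$.*

*Proof.* Every row has loss at most $1/2$, so $yg\ge1/2$ on every row. Also $\|\beta\|^2\le1/(2N\lambda)$, which gives $\|\beta\|\le A/\tau$. By (1), setting the auxiliary column to zero changes $g$ by at most $2\|\beta\|\zeta\le1/4$. We do so from now on, and retain $yg\ge1/4$.

*The pinned values are small.* Let $u$ be a constraint or the test, and let $P\subsetneq[m]$. Then $g$ vanishes somewhere between $(\sigma u_P,-\tau)$ and $(\sigma u_P,\tau)$. By (1),
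$$|g(\sigma u_P,0)|\le2A.\tag{2}$$

*The constraint values are large.* The pinning rows with $P=\emptyset$ show that $\partial_\xi g\ge1/(4\tau)$ at some point of the ball. By (1), the gradient varies over the ball by at most $8Ar/\tau\le1/(8\tau)$. So $\partial_\xi g\ge1/(8\tau)$ throughout the ball. Raising a constraint row to height zero gives
$$g(\sigma u,0)\ge M/8=4\Delta\qquad\text{for every constraint }u.\tag{3}$$

*The function is nearly multilinear.* Consider the monomials of $g$ that consist of exactly one variable from each block. Let $v$ be $\sigma^m$ times their array of coefficients. Then
$$\sum_{P\subseteq[m]}(-1)^{m-|P|}g_{\le m}(\sigma u_P,0)=v[u].\tag{4}$$
Indeed, a monomial that omits block $i$ cancels between $P$ and $P\cup\{i\}$. A monomial of degree at most $m$ that omits no block has one variable from each, and it survives only at $P=[m]$.

Replacing $g_{\le m}$ by $g$ changes each term of (4) by at most
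$$2(A/\tau)(m\sigma)^{m+1}=4AMBm^{m+1}\sigma=A.$$
Together with (2), this gives $|g(\sigma u,0)-v[u]|\le3\cdot2^mA=\Delta$ for every constraint and for the test. By (3), $v$ has margin $3\Delta$. ∎

### 4.2 Complexity Analysis

*Proof of Theorem 2.* Fix $L$ decidable in time $2^{O(\ell)}$, and apply Lemma 9 to a word $z$.

*Prediction.* Build the instance of Section 3.4. By Lemmas 9 and 10, every $\rho$-optimal hypothesis has objective at most $1/(4N)$. Lemma 11 and part 2 of Lemma 9 then give $g(x^\circ)\ge2\Delta$ if $z\in L$, and $g(x^\circ)\le-2\Delta$ otherwise. The sign of $f_\beta(x^\circ)$ is the same as that of $g(x^\circ)$.

*Value.* Add $u^\circ$ as a constraint before building the instance, and put $t=1/(4\rho N)$. If $z\in L$, the vector from part 1 of Lemma 9 still has margin 1, by part 2. Hence $\mathrm{OPT}\le t$. If $z\notin L$, no vector has positive margin, and Lemma 11 gives $\mathrm{OPT}>1/(2N)=2\rho t$.

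*The ratio.* Both instances consist of $(\ell2^b)^{O(1)}$ numbers, each with at most $\ell^{O(1)}\log_2\rho$ bits. So $S\le S_0\log_2\rho$ for an integer $S_0=(\ell2^b)^{O(1)}$ that does not depend on $\rho$. Choose $\log_2\rho=S_0^k$ with $k=\lceil1/c\rceil$. Then
$$S^{1-c}\le S_0^{(k+1)(1-c)}\le\log_2\rho ,$$
and the whole reduction takes time $(\ell2^b)^{O(1)}$.

*EXP-hardness.* By padding, some EXP-complete language is decidable in time $2^{O(\ell)}$. Use that language with $b=1$.

*The unconditional bound.* By the time hierarchy theorem, some $L$ is decidable in time $O(4^\ell)$ but not in time $O(2^\ell)$. Suppose either problem can be solved in time $S^{O(1)}2^{o(m)}$. Take $b=\lceil\ell/C\rceil$ for a sufficiently large constant $C$. The reduction time and the factor $S^{O(1)}$ are then $O(2^{\ell/2})$, while $m=O(C\ell)$. This decides $L$ in time $2^{\ell/2+o(\ell)}$, a contradiction.

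*Membership in EXP.* Form the join, which has $N\le2^S$ rows. By duality,
$$\mathrm{OPT}=\max_{0\le a_i\le1/N}\ \sum_ia_i-\frac1{4\lambda}\sum_{i,j}a_ia_jy_iy_jK(x_i,x_j).$$
Round the kernel matrix symmetrically to rationals within $\eta=\lambda^2/100$, and add $N\eta I$ to keep it positive semidefinite. The value changes by at most $\eta/(2\lambda)\le\mathrm{OPT}/50$. Rational convex quadratic programs can be solved in polynomial time [10], so the total time is $2^{O(S)}$. ∎

## 5 Hardness on Stable Instances

We prove Theorem 3 by a reduction from 3-coloring. The join lists all colorings, and one coefficient of the classifier detects whether a proper one exists. The difficulty is stability: exponentially many improper colorings must stay away from the hinge, for every nearly optimal hypothesis. We enforce this with a barrier built from hinges at geometrically spaced scales.

### 5.1 The Instance

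Put $\alpha=\delta/500$. Take a graph with $\nu$ vertices and at least one edge. Use a coordinate for each vertex–color pair, and two more coordinates $p,q$. There are $D=3\nu+2$ in all.

Let $E$ be the set of *conflicts*, that is, pairs of coordinates that give the same color to adjacent vertices. Call a pair, and its monomial, *special* if it is a conflict or is $\{p,q\}$.

Let $Z$ be the multiset containing $e_i/2$, $e_k/2$ and $(e_i+e_k)/2$ for each nonspecial pair $\{i,k\}$ with $i\ne k$. Every coordinate occurs in such a pair, and $|Z|\le2D^2$. Let $I$ be the least integer with $2^{3-I}|E|\le1$.

For each $j\in\{0,\dots,2\nu\}$ we build an instance with the following weighted rows. The parameters $\tau,\Lambda,\zeta\in(0,1)$ are fixed below.

| Kind | Point | Label | Weight |
|---|---|---|---|
| coloring $T$ | $\tau(e_p+e_q+\sum_{i\in T}e_i)$ | $+1$ | $2^{-j}$ |
| anchor | $x^\circ=\tau(e_p+e_q)$ | $-1$ | $1$ |
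| anchor | $x^\circ$ | $+1$ | $1/2$ |
| pin | $z\in Z$ | both | $1/\lvert Z\rvert$ each |
| barrier | $2^{-i-2}\tau(e_u+e_v)$, for $\{u,v\}\in E$, $0\le i\le I$ | $+1$ | $2^{3-i}$ |

The colorings form one product. After multiplying by $|Z|2^{j+I+1}$, each weight is a power of two or $|Z|$ times one. So Lemma 5 realizes the instance with tables of polynomial size. Let $\Omega$ be the total weight and set $\lambda=\Lambda/\Omega$. Then $\Omega F$ is the weighted hinge loss plus $\Lambda\|\beta\|^2$.

Let $\pi$ be the total weight of the proper colorings. Call $j$ *good* if $\pi=0$ or $1\le\pi<2$. If the graph is not 3-colorable, every $j$ is good. Otherwise some $j$ is good. We analyze only good $j$. The rows other than improper colorings then have total weight at most $W=6+16|E|$.

### 5.2 Perturbation Analysis

A hypothesis gives a quadratic form $f$, each coefficient of which is at most $2\|\beta\|$ in absolute value. Let $b$ be $\tau^2$ times the coefficient of $x_px_q$. For a conflict $e$, let $w_e$ be $\tau^2$ times its coefficient. Define
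$$\Phi=\Phi_P+\Phi_A+\Phi_B+\Lambda\|\beta\|^2,$$
where
$$
\begin{aligned}
\Phi_P&=\frac1{|Z|}\sum_{z\in Z}\bigl[(1-f(z))_++(1+f(z))_+\bigr],\\
\Phi_A&=(1+b)_++(\tfrac12+\pi)(1-b)_+,\\
\Phi_B&=\sum_{e\in E}\sum_{i=0}^I2^{3-i}\bigl(1-w_e/4^{i+2}\bigr)_+ .
\end{aligned}
$$
This is $\Omega F$ with three omissions: the improper colorings, all monomials involving auxiliary columns, and the remaining nonspecial monomials on rows other than pins. We will use
$$\Phi_P\ge2,\qquad\Phi_P\ge\frac1{|Z|}\sum_{z\in Z}|f(z)|,\qquad\Phi_A\ge|b|/2.\tag{5}$$

We now fix the parameters, each inverse polynomial in $\nu$.

- By (5), $|f(z)|\le2D^2\Phi$ on $Z$. So every nonspecial coefficient on the $D$ main coordinates has size at most $24D^2\Phi$. On a perturbed row that is not a pin, these monomials contribute at most $96D^4\tau^2\Phi$. Choose $\tau$ with $96D^4\tau^2\le\alpha/(2W)$.
- Consider the two *reference hypotheses* with $b=\pm1$, all $w_e=4^{I+2}$, and all other coefficients zero. Choose $\Lambda$ so that both have $\Lambda\|\beta\|^2\le0.01$.
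- Since $\Phi\ge1$, we have $\|\beta\|\le\Phi/\sqrt\Lambda$. Monomials involving auxiliary columns contribute at most $4d^2\zeta\Phi/\sqrt\Lambda$ on any perturbed row. Choose $\zeta$ with $4d^2\zeta/\sqrt\Lambda\le\alpha/(2W)$.

All rows now lie in the unit ball, and the omitted monomials contribute at most $\alpha\Phi/W$ on any perturbed row. The reference hypotheses give
$$\Phi^*\le3.01\ \text{ if }\pi=0,\qquad\Phi^*\le4.01\ \text{ otherwise}.\tag{6}$$

**Lemma 12.** *For every $\alpha$-perturbation $X'$ and every $\beta$, we have $\Omega F(\beta,X')\ge(1-32\alpha)\Phi(\beta)$. If $\Phi(\beta)\le5$, then also $\Omega F(\beta,X')\le(1+32\alpha)\Phi(\beta)$.*

*Proof.* First leave out the improper colorings. The omitted monomials change the weighted loss by at most $\alpha\Phi$. The perturbation multiplies each retained monomial by a factor in $[1-3\alpha,1+3\alpha]$. We bound its effect on each part of $\Phi$.

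*Pins.* For $z=(e_i+e_k)/2$, the absolute values of the three terms of $f(z)$ sum to at most $|f(z)|+2|f(e_i/2)|+2|f(e_k/2)|$. Sum over the three points of each pair and over both labels. By (5), $\Phi_P$ changes by at most $18\alpha\Phi_P$.

*Anchors and proper colorings.* Their total weight is at most $7/2$. So $\Phi_A$ changes by at most $\frac72\cdot3\alpha|b|\le21\alpha\Phi_A$.

*Barriers.* A term $(1-s)_+$ changes by at most $3\alpha|s|$ if $s\le2$, and not at all if $s>2$. For $s\le2$ we have both
$$|s|\le(1-s)_++4(1-s/4)_+\qquad\text{and}\qquad|s|\le(1-s)_++2 .$$
For $i<I$, the first inequality charges level $i$ to itself and to eight times level $i+1$. For $i=I$, use the second. So $\Phi_B$ changes by at most
$$3\alpha\left(9\Phi_B+2|E|2^{3-I}\right)\le27\alpha\Phi_B+3\alpha\Phi_P .$$

The total error is at most $28\alpha\Phi$. Improper colorings can only add loss, which proves the lower bound.

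If $\Phi\le5$, then $\Phi_A,\Phi_B\le3$. Hence $|b|\le6$, and level $0$ of the barrier gives $w_e\ge10$ for every conflict. Each improper coloring contains a conflict. Its perturbed row therefore has
$$f\ge10(1-3\alpha)-6(1+3\alpha)-5\alpha\ge1$$
and incurs no loss. This proves the upper bound. ∎

### 5.3 Stability Analysis

*Proof of Theorem 3.* Let $j$ be good. By (6), $(1+3\delta)\Phi^*<5$. Lemma 12 and Lemma 6, applied to $\Phi/\Omega$, show that the instance is $(\delta/500,\delta,3\delta)$-stable.

Let $\beta$ be $1.1$-optimal. Since $(1+32\alpha)/(1-32\alpha)<1.003$, Lemma 12 gives $\Phi(\beta)\le1.1\cdot1.003\,\Phi^*$. Now use (5) and (6).

- If $\pi=0$, then $\frac32+\frac b2\le\Phi_A\le1.33$, so $b\le-0.34$.
- If $\pi\ge1$, then $\frac52-\frac b2\le\Phi_A\le2.43$, so $b\ge0.14$.

In both cases $|f(x^\circ)-b|\le5\alpha$. So $f(x^\circ)>0$ exactly when the graph is 3-colorable.

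Run the supposed algorithm for every $j$, stopping it at its polynomial time bound. Accept if some returned hypothesis is positive at $x^\circ$. For a graph that is not 3-colorable, every $j$ is good and no run accepts. For a 3-colorable graph, the good $j$ accepts. Hence $\mathrm P=\mathrm{NP}$. ∎

## A Analysis of Stochastic Gradient Descent

*Proof of Theorem 1.* Start at $\beta_1=0$. At step $t$, sample a row $(x,y)$ and let $h_t$ be its hinge loss. Let $a_t=1$ if $h_t(\beta_t)>0$, and $a_t=0$ otherwise. Put
$$g_t=2\lambda\beta_t-a_ty\phi(x),\qquad\beta_{t+1}=\beta_t-\epsilon g_t .$$
Let $\beta^*$ be the optimum and $u=(1+\epsilon)\beta^*$. Then
$$\langle g_t,\beta_t-u\rangle\ge\lambda\|\beta_t\|^2-\lambda\|u\|^2+h_t(\beta_t)+\epsilon a_t-(1+\epsilon)h_t(\beta^*),$$
and $\|g_t\|^2\le8\lambda^2\|\beta_t\|^2+2a_t$. When we expand $\|\beta_{t+1}-u\|^2$, the terms in $a_t$ cancel, leaving
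$$\frac{\mathbb E\|\beta_t-u\|^2-\mathbb E\|\beta_{t+1}-u\|^2}{2\epsilon}\ge(1-4\epsilon)\,\mathbb EF(\beta_t)-(1+\epsilon)^2\mathrm{OPT}.$$
Sum over $T=\lceil1/(\lambda\epsilon^2)\rceil$ steps and use $\|u\|^2\le(1+\epsilon)^2\mathrm{OPT}/\lambda$. By convexity, the average iterate has expected objective at most $\frac{(1+\epsilon)^2(1+\epsilon/2)}{1-4\epsilon}\mathrm{OPT}$. ∎

## B Background on the Verifier

*Proof of Lemma 7, following [9, 12].* Take a one-tape machine for $L$ that runs for $T=2^k$ steps on a cyclic tape of $2^k$ cells, where $k=O(\ell)$ is sufficiently large. We may assume that it ends by idling with a fixed accepting or rejecting content in cell 0. Encode cell contents, including the head and state, by integers from a fixed finite set.

Choose a prime $p\in[T^2,2T^2]$. Let $P_t$ be the multilinear polynomial on $\mathbb F_p^k$ that maps each binary address to its content at time $t$. The local update rule is a polynomial $Q$ of constant degree, and
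$$P_{t+1}(w)=\sum_{a,b,c\in\{0,1\}^k}E(w,a,b,c)\,Q\bigl(P_t(a),P_t(b),P_t(c)\bigr).$$
Here $E$ is the multilinear extension of the predicate $(a,b,c)=(w-1,w,w+1)$ on addresses. The identity holds because both sides are multilinear in $w$ and agree on binary addresses. Both $E$ and $P_0$ can be evaluated by summing over a cube, in time $2^{O(k)}$ and space $O(k^2)$.

The verifier keeps one claim about a value of some $P_t$. It starts with the claim that cell 0 is accepting at time $T$. It reduces a claim about $P_{t+1}(w)$ to a claim about $P_t$ as follows.

1. For each of the $3k$ summation variables in turn, guess the remaining sum as a polynomial of constant degree in that variable. Check that its values at 0 and 1 add up to the claimed value. Substitute a random value for the variable to obtain the next claim.
2. The claim now concerns one summand, at points $a,b,c\in\mathbb F_p^k$. Let $\Gamma$ be the curve of degree at most two with $\Gamma(0)=a$, $\Gamma(1)=b$ and $\Gamma(2)=c$. Guess a polynomial $R$ of degree at most $2k$, meant to be $P_t\circ\Gamma$. Check the claim using $R(0),R(1),R(2)$.
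3. Choose a random $r$, and continue with the claim $P_t(\Gamma(r))=R(r)$.

At $t=0$ the claim is checked directly. Random values are drawn from $\{0,\dots,T^2-1\}$ using $2k$ coins. The verifier stores $O(k)$ field elements, so it uses $O(k^2)$ space and $2^{O(k)}$ time.

If the first claim is true, correct guesses always lead to acceptance. A false claim can pass a check only with a wrong polynomial. That polynomial agrees with the correct one at the next random value with probability $O(k/T^2)$. There are $O(kT)$ random values in all, so a false first claim is accepted with probability $O(k^2/T)\le1/2$. ∎
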